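# Optimal Sample Complexity for Stochastic Nonconvex Potential Games with Nonsmooth Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao recently studied stochastic $N$-player potential games in which each nonsmooth term depends on one player only. After randomized smoothing with radius $\eta$, a residual of $\epsilon$ is reached there with $\mathcal O(L^4n^{3/2}N^3\eta^{-1}\epsilon^{-4})$ samples, where $n$ and $L$ bound the players' dimensions and Lipschitz constants. Nonsmooth coupling was left open. We first reach the same residual, under the same assumptions, with $\mathcal O(L^3n^{3/2}N^2\eta^{-1}\epsilon^{-3})$ function values and $\mathcal O(LN^{5/2}\epsilon^{-4})$ gradients of the smooth part. The scheme also accepts nonsmooth coupling. We then treat arbitrary continuous potential games whose sampled costs are Lipschitz in each player's own strategy. An asynchronous scheme finds an $(\eta,\epsilon)$-approximate Clarke–Nash equilibrium (CNE) with $\mathcal O(N^{3/2}nL^2\Delta\eta^{-1}\epsilon^{-3})$ function values, where $\Delta$ is the initial potential gap. With $\eta$ fixed and square-summable tolerances, its outputs almost surely cluster only at exact CNE. Finally, we prove a matching lower bound for all randomized algorithms, in an explicit parameter range that includes scalar players. The same bound shows that the function-value count of the first scheme is optimal in Xiao's setting up to a factor $\sqrt n$.

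## 1 Introduction

When players have nonconvex costs, a Nash equilibrium is usually out of computational reach. A standard substitute is the Clarke–Nash equilibrium [6], at which each player is Clarke stationary given the strategies of the others. We study how many samples are needed to approximate such a point in the game

$$
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\tilde f_i(x_i,x_{-i},\xi)],\qquad i\in[N]. \tag{G}
$$

Each $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $X=\prod_iX_i$, and $n\triangleq\max_in_i$. The game has a potential $P$ in the sense of [16], meaning that $P(y_i,x_{-i})-P(x)=f_i(y_i,x_{-i})-f_i(x)$ for every unilateral deviation.

Our starting point is the main theorem of Xiao [21, Theorems 4.1–4.2]. It concerns costs $f_i=h_i(x_i)+m_i(x)$, with a private $L$-Lipschitz term $h_i$ and a smooth coupling term $m_i$. On a compact $X$, the RS-RSG scheme of [21] reduces the residual of the $\eta$-smoothed game to $\epsilon$ using

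$$
\mathcal O(L^4n^{3/2}N^3\eta^{-1}\epsilon^{-4})\ \text{samples}\quad\text{and}\quad\mathcal O(L^3nN\eta^{-1}\epsilon^{-2})\ \text{iterations}. \tag{1}
$$

General nonsmooth potential games are posed as future work at the end of [21, Section 4].

### 1.1 Motivating Examples

**Cournot competition with a shared penalty.** Take the Cournot game of [21] and charge every firm $\min\{(\sum_jx_j-c(\xi))_+,\bar c\}$ when total output exceeds a random capacity $c(\xi)$. The new term is common to all firms, so the game remains potential. It is nonconvex, nonsmooth and coupled, so (1) no longer applies.

**A stationary point of the potential that is not a CNE.** Let two unconstrained scalar players share the cost $P(x)=\operatorname{sign}(x_1)(|x_1|-|x_2|)_+$. Since $P$ vanishes on $\{|x_2|>|x_1|\}$, the origin is Clarke stationary for $P$. Yet $P(x_1,0)=x_1$, so player 1 faces slope one everywhere. Under nonsmooth coupling, a stationarity guarantee for the potential is therefore not an equilibrium guarantee.

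### 1.2 Related Work

**Zeroth-order methods.** For a single Lipschitz objective in dimension $d$, Lin et al. [14] obtained the rate $d^{3/2}\eta^{-1}\epsilon^{-4}$. Recursive variance reduction [8, 19] improves this to $d^{3/2}\eta^{-1}\epsilon^{-3}$, without constraints [5] and with them [15]. For Goldstein stationarity, Kornowski and Shamir [11] reached $d\eta^{-1}\epsilon^{-3}$ through the online-to-nonconvex conversion of Cutkosky et al. [7]. Buzaglo and Kornowski [3] and Li et al. [13] extended this to constrained problems. Applied to $P$ at radius $\eta$, with one gradient estimate per player, these last methods use order $N^2nL^2\Delta\eta^{-1}\epsilon^{-3}$ queries. They certify stationarity of $P$, which is insufficient by the second example.

**Games and block methods.** Shanbhag and Yousefian [18] apply randomized block updates to a smoothed objective. Xiao and Shanbhag [22] study Moreau-smoothed best responses. We know of no earlier finite-sample CNE guarantee for arbitrary Lipschitz coupling.

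**Lower bounds.** Hidden chains underlie the first-order bounds of [2, 4]. Zhang et al. [23] proved the one-player bound $\Omega(d\eta^{-1}\epsilon^{-3})$ on Euclidean balls, and Xia and Yuan [20] proved it on $\mathbb R^d$. These results need a high-dimensional decision variable and do not address the number of players.

> **Question.** How many samples does a nonsmooth potential game require, and does nonsmooth coupling increase this number?

### 1.3 Main Contributions and Outline

- **A faster scheme for the smoothed game.** Theorem 3.1 and Corollary 3.1 improve both bounds in (1), with the same oracles and the same residual. They also allow nonsmooth coupling.
- **CNE computation under arbitrary coupling.** Theorem 4.1 controls each player's own Goldstein subdifferential with the rivals held fixed. Theorem 4.2 gives exact CNE in the limit, without the Lipschitz condition on subdifferentials used in [21, Theorem 4.3].
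- **A matching lower bound.** In its parameter range, Theorem 5.1 shows that Theorem 4.1 is optimal up to a universal constant. The bound holds even for uncoupled games, so coupling does not increase the complexity in this sense.

| Result | Nonsmooth terms | Residual | Function-value queries |
|---|---|---|---|
| RS-RSG [21] | private | smoothed | $N^{5/2}n^{3/2}L^3\Delta\eta^{-1}\epsilon^{-4}$ |
| Theorem 3.1 | overlap $\kappa$ (private: $\kappa=1$) | smoothed | $\sqrt\kappa\,N^{3/2}n^{3/2}L^2\Delta\eta^{-1}\epsilon^{-3}$ |
| Theorem 4.1 | arbitrary | unilateral | $N^{3/2}nL^2\Delta\eta^{-1}\epsilon^{-3}$ |
| Theorem 5.1 (lower bound) | already for private | either | $N^{3/2}nL^2\Delta\eta^{-1}\epsilon^{-3}$ |

*Table 1. Leading terms. The sample bound in (1) is the first row with $\Delta=\mathcal O(L\sqrt N)$.*

Section 2 collects preliminaries. Sections 3, 4 and 5 prove the three contributions in order, and Section 6 concludes.

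**Notations.** $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere of the relevant space. We write $\Pi_X$ for projection, $\mathcal N_X$ for the normal cone, $\partial^C$ for the Clarke subdifferential, and $t_+=\max\{t,0\}$. An *SZO query* returns one player's sampled cost at two chosen points, for one fresh unobserved sample $\xi$. An *SFO query* returns one sampled partial gradient of one player's smooth term.

## 2 Preliminaries

### 2.1 Randomized Smoothing

For $\phi:\mathbb R^d\to\mathbb R$, let $\phi^\rho(y)=\mathbb E_{u\in\mathbb B}[\phi(y+\rho u)]$. The Goldstein subdifferential [9] of a Lipschitz $\phi$ is the compact convex set

$$
\partial^C_\rho\phi(y)=\operatorname{conv}\bigcup_{\|z-y\|\le\rho}\partial^C\phi(z).
$$

**Lemma 2.1** ([14]; see also [21, Lemmas 2.1–2.2]). *Let $\phi$ be $L$-Lipschitz and let $u$ be uniform on $\mathbb S$. Then $\phi^\rho$ is $C^1$, and:*

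*(i) $|\phi^\rho-\phi|\le L\rho$.*

*(ii) $\nabla\phi^\rho(y)=\frac d\rho\mathbb E[\phi(y+\rho u)u]\in\partial^C_\rho\phi(y)$.*

*(iii) The two-point estimator $\frac d{2\rho}(\phi(y+\rho u)-\phi(y-\rho u))u$ has mean $\nabla\phi^\rho(y)$ and second moment at most $16\sqrt{2\pi}\,dL^2\le41dL^2$.*

By conditioning on $\xi$, part (iii) remains true when the estimator uses an $L$-Lipschitz sample whose mean is $\phi$.

### 2.2 Clarke–Nash Equilibria and Residuals

**Definition 2.1.** For $x\in X$ and $\eta\ge0$, let

$$
r_i^\eta(x)=\inf\big\{\|g+\nu\|:\ g\in\partial^C_\eta[f_i(\cdot,x_{-i})](x_i),\ \ \nu\in\mathcal N_{X_i}(y),\ \ y\in X_i,\ \|y-x_i\|\le\eta\big\}.
$$

The *unilateral residual* is $r^\eta(x)=(\sum_ir_i^\eta(x)^2)^{1/2}$. We call $x$ an *$(\eta,\epsilon)$-approximate CNE* if $r^\eta(x)\le\epsilon$.

A CNE is exactly a point with $r^0(x)=0$. For $\eta>0$, both terms of the CNE inclusion are enlarged in the player's own variable, while the rivals stay at $x_{-i}$.

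For a smoothed game with gradient map $F^\eta$, the residual of [21] is $G^\eta_\gamma(x)=\gamma^{-1}(x-\Pi_X[x-\gamma F^\eta(x)])$. If $\nu\in\mathcal N_X(x)$, then $x=\Pi_X[x+\gamma\nu]$. Nonexpansiveness of $\Pi_X$ therefore gives

$$
\|G^\eta_\gamma(x)\|\le\operatorname{dist}(0,F^\eta(x)+\mathcal N_X(x))\qquad\text{for every }\gamma>0. \tag{2}
$$

## 3 Smoothed Stochastic Potential Games

In this section $f_i=h_i+m_i$, where $h_i(x)=\mathbb E[\tilde h_i(x,\xi)]$ may depend on the whole profile. SZO queries are made to $\tilde h_i$. Let $O=\prod_iO_i$ with open convex sets $O_i\supseteq X_i+\eta\mathbb B$.

> **Assumption A.**
>
> (A1) (Potentiality) The game $(h_i)$ has a potential $P_h$ on $O$. The game $(m_i)$ has an $L_m$-smooth potential $P_m$ on $X$, with $\nabla P_m=(\nabla_{x_i}m_i)_i$ and $L_m>0$.
>
> (A2) (Lipschitz continuity and overlap) Each $\tilde h_i(\cdot,\xi)$ is $L$-Lipschitz on $O$ and depends only on $(x_j)_{j\in J_i}$. Each player lies in at most $\kappa$ of the sets $J_1,\dots,J_N$.
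>
> (A3) (Gradient noise) An SFO query is unbiased for $\nabla_{x_i}m_i$ and has variance at most $\sigma_m^2$, where $\sigma_m>0$.

The setting of [21] is $J_i=\{i\}$, $\kappa=1$ and $P_h=\sum_ih_i$. The value $\kappa=N$ places no restriction on the overlap.

### 3.1 Variance-Reduced Scheme with Lazy Coupling Gradients

Smoothing each cost only in its owner's variable can destroy potentiality. We instead perturb all players at once. With independent $u_j$ uniform on $\mathbb B$, put

$$
h_i^\eta(x)=\mathbb E[h_i(x+\eta u)],\qquad H=(\nabla_{x_i}h_i^\eta)_i,\qquad F^\eta=H+\nabla P_m.
$$

For private terms this is exactly the smoothed game of [21].

We use two estimators, each costing one SZO query per player. Player $i$ draws a sample $\xi$, a vector $u_i$ uniform on $\mathbb S$, and vectors $u_j$ uniform on $\mathbb B$ for $j\ne i$, and forms

$$
\begin{aligned}
g_i(x)&=\tfrac{n_i}{2\eta}\big[\tilde h_i(x+\eta u,\xi)-\tilde h_i(x_i-\eta u_i,\,x_{-i}+\eta u_{-i},\,\xi)\big]u_i,\\
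\delta_i(x,y)&=\tfrac{n_i}{\eta}\big[\tilde h_i(x+\eta u,\xi)-\tilde h_i(y+\eta u,\xi)\big]u_i.
\end{aligned}
$$

Write $g=(g_i)_i$, $\delta=(\delta_i)_i$, $V=41NnL^2$ and $\beta=\sqrt\kappa\,nL/\eta$.

**Lemma 3.1.** *Under Assumption A, the following hold for $x,y\in X$.*

*(i) $\mathbb Eg(x)=H(x)$ and $\mathbb E\|g(x)\|^2\le V$.*

*(ii) $\mathbb E\delta(x,y)=H(x)-H(y)$ and $\|\delta(x,y)\|\le\beta\|x-y\|$.*

*(iii) $P^\eta(x)\triangleq\mathbb E[P_h(x+\eta u)]+P_m(x)$ is a $(\beta+L_m)$-smooth potential of the game $(h_i^\eta+m_i)$, and $\nabla P^\eta=F^\eta$.*

*Proof.* Condition on $u_{-i}$ and apply Lemma 2.1. This gives (i) and the mean in (ii). By (A2),

$$
\|\delta(x,y)\|^2\le\frac{n^2L^2}{\eta^2}\sum_i\sum_{j\in J_i}\|x_j-y_j\|^2\le\beta^2\|x-y\|^2.
$$

By Jensen's inequality, $H$ is $\beta$-Lipschitz. Since $P_h-h_i$ does not depend on $x_i$, neither does $\mathbb E[P_h(\cdot+\eta u)]-h_i^\eta$. The partial gradients of $\mathbb E[P_h(\cdot+\eta u)]$ are thus the continuous maps $\nabla_{x_i}h_i^\eta$, which proves (iii). ∎

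The scheme tracks $H$ recursively, as in [5, 8, 19]. It keeps the coupling gradient frozen over many steps, in the spirit of gradient sliding [12]. Given $\Delta>0$ with $P^\eta(x^0)-\inf_XP^\eta\le\Delta$, set

$$
\gamma=\frac1{8(\beta+L_m)},\quad S=\Big\lceil\frac{\sqrt{72V}}\epsilon\Big\rceil,\quad S_m=\Big\lceil\frac{72N\sigma_m^2}{\epsilon^2}\Big\rceil,\quad q=\Big\lfloor\frac1{8\gamma L_m}\Big\rfloor,\quad K=\Big\lceil\frac{18\Delta}{\gamma\epsilon^2}\Big\rceil.
$$

> **Algorithm 1.** Start at $x^0\in X$. For $k=0,\dots,K-1$, using fresh samples:
>
> 1. If $S$ divides $k$, let $v^k$ be the average of $S^2$ copies of $g(x^k)$. Otherwise let $v^k$ be $v^{k-1}$ plus the average of $S$ copies of $\delta(x^k,x^{k-1})$.
> 2. If $q$ divides $k$, let $w^k$ be the average of $S_m$ SFO queries per player at $x^k$. Otherwise let $w^k=w^{k-1}$.
> 3. Set $x^{k+1}=\Pi_X[x^k-\gamma(v^k+w^k)]$.
>
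> Output $x^R$, with $R$ uniform on $\{1,\dots,K\}$.

### 3.2 Complexity Analysis

**Theorem 3.1 (Convergence of Algorithm 1).** *Let Assumption A hold and let $0<\epsilon\le L\sqrt{Nn}$. Then*

$$
\mathbb E\big[\operatorname{dist}(0,F^\eta(x^R)+\mathcal N_X(x^R))^2\big]\le\epsilon^2.
$$

*The scheme takes $\mathcal O(1+(\beta+L_m)\Delta\epsilon^{-2})$ iterations. Its numbers of SZO and SFO queries are, respectively,*

$$
\mathcal O\Big(\frac{N^{3/2}n^{1/2}L(\beta+L_m)\Delta}{\epsilon^3}+\frac{N^2nL^2}{\epsilon^2}\Big)
\quad\text{and}\quad
\mathcal O\Big(N\Big(1+\frac{N\sigma_m^2}{\epsilon^2}\Big)\Big(1+\frac{L_m\Delta}{\epsilon^2}\Big)\Big).
$$

*Proof.* Let $s^k=x^{k+1}-x^k$ and $e^k=v^k+w^k-F^\eta(x^k)$. Define

$$
\mathcal D=\gamma^{-2}\sum_{k<K}\mathbb E\|s^k\|^2,\qquad\mathcal E=\sum_{k<K}\mathbb E\|e^k\|^2.
$$

Let $k'$ and $k''$ be the largest multiples of $S$ and of $q$ not exceeding $k$. The error $v^k-H(x^k)$ is a sum of martingale differences starting at $k'$. Lemma 3.1 gives

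$$
\mathbb E\|v^k-H(x^k)\|^2\le\frac{\epsilon^2}{72}+\frac{\beta^2}S\sum_{l=k'}^{k-1}\mathbb E\|s^l\|^2.
$$

Also $\mathbb E\|w^k-\nabla P_m(x^{k''})\|^2\le\epsilon^2/72$, and

$$
\|\nabla P_m(x^{k''})-\nabla P_m(x^k)\|^2\le L_m^2q\sum_{l=k''}^{k-1}\|s^l\|^2.
$$

The vector $e^k$ is the sum of these three errors. Summing over $k$ and using $\gamma\beta\le1/8$ and $\gamma qL_m\le1/8$, we obtain

$$
\mathcal E\le\frac{K\epsilon^2}{12}+3\gamma^2(\beta^2+q^2L_m^2)\mathcal D\le\frac{K\epsilon^2}{12}+\frac3{32}\mathcal D. \tag{3}
$$

The projection step gives $\langle v^k+w^k,s^k\rangle\le-\|s^k\|^2/\gamma$. By smoothness and Young's inequality,

$$
P^\eta(x^{k+1})-P^\eta(x^k)\le-\frac{15}{16\gamma}\|s^k\|^2-\langle e^k,s^k\rangle\le-\frac7{16\gamma}\|s^k\|^2+\frac\gamma2\|e^k\|^2.
$$

Hence $\frac7{16}\mathcal D\le\Delta/\gamma+\mathcal E/2$. Since $\Delta/\gamma\le K\epsilon^2/18$, inequality (3) yields $\frac{25}{64}\mathcal D\le\frac7{72}K\epsilon^2$. Thus $\mathcal D\le K\epsilon^2/4$, and then $\mathcal E\le K\epsilon^2/8$.

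Next, $-s^k/\gamma-v^k-w^k\in\mathcal N_X(x^{k+1})$, and $F^\eta$ is $\frac1{8\gamma}$-Lipschitz. Therefore

$$
\operatorname{dist}(0,F^\eta(x^{k+1})+\mathcal N_X(x^{k+1}))\le\frac9{8\gamma}\|s^k\|+\|e^k\|.
$$

The expected squares of these distances sum to at most $\frac{81}{32}\mathcal D+2\mathcal E\le K\epsilon^2$, which proves the residual bound.

The scheme makes at most $N(2KS+S^2)$ SZO queries and $NS_m\lceil K/q\rceil$ SFO queries. The stated counts follow from $S=\mathcal O(L\sqrt{Nn}/\epsilon)$ and $q\ge\max\{1,1/(16\gamma L_m)\}$. ∎

**Corollary 3.1 (Improvement of (1)).** *Consider the setting of [21, Theorem 4.2]: $\kappa=1$, $X$ has diameter $D_X$, and $P_m$ is $L_m^0$-Lipschitz. As there, treat $D_X,L_m^0,L_m,\sigma_m$ as constants. Let $\eta,\epsilon\le1\le L$. Then Algorithm 1 achieves $\mathbb E\|G^\eta_{\gamma'}(x^R)\|^2\le\epsilon^2$ for every $\gamma'>0$, using*

$$
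\mathcal O(L^3n^{3/2}N^2\eta^{-1}\epsilon^{-3})\ \text{SZO queries},\qquad\mathcal O(LN^{5/2}\epsilon^{-4})\ \text{SFO queries},
$$

*and $\mathcal O(L^2nN^{1/2}\eta^{-1}\epsilon^{-2})$ iterations. For general $\kappa$, the SZO and iteration counts are multiplied by $\sqrt\kappa$.*

*Proof.* Since $P_h$ is $L$-Lipschitz in each block, we may take $\Delta=(L_m^0+L\sqrt N)D_X$. Apply Theorem 3.1 and (2). ∎

**Remark 3.1.** The SFO count no longer involves $n$ or $\eta$. Its order $\epsilon^{-4}$ cannot be improved in general, because the model contains smooth stochastic optimization [2]. Even for $\kappa=N$, the sample bounds are smaller than the one in (1).

## 4 General Stochastic Nonconvex Nonsmooth Potential Games

We now drop the splitting $h_i+m_i$ and work with the residual $r^\eta$ of the original game. Fix $\eta>0$.

> **Assumption B.**
>
> (B1) (Potentiality) The game (G) has a potential $P$ on $X$, and $P(x^0)-\inf_XP\le\Delta$ for a given $\Delta>0$.
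>
> (B2) (Lipschitz continuity in the own strategy) For all $x_{-i}\in X_{-i}$ and all $\xi$, the function $\tilde f_i(\cdot,x_{-i},\xi)$ is $L_i$-Lipschitz on $X_i+2\eta\mathbb B$, where $L_i>0$. The mean $f_i$ is continuous on $(X_i+2\eta\mathbb B)\times X_{-i}$.

Put $V_i=41n_iL_i^2$ and $\mathcal V=(\sum_iV_i^{2/3})^{3/2}$.

### 4.1 Asynchronous Multilevel Scheme

At each step, one random player searches for a local improvement. Searching at a single accuracy would control only $\sum_ir_i^\eta$. To control $\sum_i(r_i^\eta)^2$, we mix all dyadic accuracies and run the cheap, coarse searches more often. A coarse search may raise the potential, so each proposed move is tested before it is accepted.

The search is online gradient descent [24] inside the conversion of [7, 11], with a fixed anchor as in [3, 13]. The test uses a median of means [17]. The new ingredients are the mixture over players, accuracies and radii, and the use of the test to make this mixture safe.

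> **Algorithm 2: Probe$(x,i,s,a,j)$**, for $0<s\le\eta/2$, $0<a\le L_i$ and an integer $j\ge0$.
>
> Set $\phi=f_i(\cdot,x_{-i})$, $\rho=sa/L_i$, $S=\lceil V_i/a^2\rceil$ and $D=(X_i-x_i)\cap s\mathbb B$. For $d\in D$, let $\hat g(d)$ denote a fresh two-point estimate of $\nabla\phi^\rho(x_i+\theta d)$, with a fresh $\theta$ uniform on $[0,1]$.
>
> 1. *Search.* Set $d_1=0$ and $d_{t+1}=\Pi_D[d_t-s(V_iS)^{-1/2}\hat g(d_t)]$ for $t\le S$. Draw $d$ uniformly from $d_1,\dots,d_S$.
> 2. *Test.* Let $\hat Z$ be the median of $4j+1$ independent averages, each of $16S$ copies of $-\langle\hat g(d),d\rangle$.
> 3. Return $x^+=(x_i+d,x_{-i})$ if $\hat Z\ge3sa$, and $x^+=x$ otherwise.

A probe makes $(64j+17)S\le(128j+34)V_i/a^2$ queries. Call $b\ge0$ an *available slope* for the probe if some $d^*\in D$ satisfies

$$
\langle\nabla\phi^\rho(y),d^*\rangle\le-bs\qquad\text{for all }y\in x_i+D. \tag{4}
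$$

The slope $b=0$ is always available, with $d^*=0$.

**Lemma 4.1.** *If $b$ is an available slope, then*

$$
\mathbb E[P(x)-P(x^+)]\ge\tfrac34s(b-9a)_+-16^{-j-1}sa.
$$

*Proof.* Let $Z=\phi(x_i)-\phi(x_i+d)$, and define $Z^\rho$ in the same way from $\phi^\rho$. Lemma 2.1(i) gives $|Z-Z^\rho|\le2sa$. For any fixed $d'\in D$, integration over $\theta$ gives

$$
\mathbb E\langle\hat g(d'),d'\rangle=\phi^\rho(x_i+d')-\phi^\rho(x_i). \tag{5}
$$

Write $\alpha=s(V_iS)^{-1/2}$. Expanding $\|d_{t+1}-d^*\|^2$ and telescoping gives

$$
\mathbb E\sum_{t\le S}\langle\hat g(d_t),d_t-d^*\rangle\le\frac{s^2}{2\alpha}+\frac{\alpha SV_i}2=s\sqrt{V_iS}\le saS.
$$

By (4) and (5), $\mathbb EZ^\rho\ge s(b-a)$. Hence $\mathbb EZ\ge s(b-3a)$.

Now condition on $d$. Each average in the test has mean $Z^\rho$ and variance at most $(sa)^2/16$. The median deviates by $tsa$ or more only if $2j+1$ of the averages do. By Chebyshev's inequality and a union bound, for $t\ge1$,

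$$
\mathbb P(|\hat Z-Z^\rho|\ge tsa\mid d)\le\binom{4j+1}{2j+1}(16t^2)^{-(2j+1)}\le\frac{16^{-j}}{4t^2}.
$$

If $Z\ge6sa$, then $Z^\rho\ge4sa$, and the move is accepted with probability at least $3/4$. If $Z=-zsa$ with $z>0$, acceptance requires a deviation of at least $(1+z)sa$. The expected loss is then at most

$$
sa\,\frac{16^{-j}z}{4(1+z)^2}\le16^{-j-1}sa.
$$

By potentiality, an accepted move lowers $P$ by exactly $Z$. In all cases, therefore,

$$
\mathbb E[P(x)-P(x^+)\mid d]\ge\tfrac34(Z-6sa)_+-16^{-j-1}sa.
$$

Jensen's inequality completes the proof. ∎

The next lemma is a constrained form of Goldstein's descent argument [9]. A related use of local linear minimization appears in [13].

**Lemma 4.2.** *For $s=\eta/2$, the slope $r_i^\eta(x)$ is available for every $a$ and $j$.*

*Proof.* Assume $r_i^\eta(x)>0$. Let $(g^*,d^*)$ be a saddle point of $\langle g,d\rangle$, maximized over $g\in\partial^C_\eta\phi(x_i)$ and minimized over $d\in D$. The set $X_i-x_i$ contains the center of the ball $s\mathbb B$, so the normal cone sum rule applies to $D$. Optimality of $d^*$ gives

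$$
g^*+\nu+\mu d^*=0,\qquad\nu\in\mathcal N_{X_i}(x_i+d^*),\quad\mu\ge0,\quad\mu(s-\|d^*\|)=0.
$$

Thus $\mu s=\|g^*+\nu\|\ge r_i^\eta(x)$. Since $x_i\in X_i$, we also have $\langle\nu,d^*\rangle\ge0$. Consequently, every $g\in\partial^C_\eta\phi(x_i)$ satisfies

$$
\langle g,d^*\rangle\le\langle g^*,d^*\rangle\le-\mu s^2\le-r_i^\eta(x)\,s.
$$

For $y\in x_i+D$, Lemma 2.1(ii) and $s+\rho\le\eta$ give $\nabla\phi^\rho(y)\in\partial^C_\eta\phi(x_i)$. This proves (4). ∎

> **Algorithm 3.** Set $\varepsilon_i=\frac\epsilon{20}(V_i/\mathcal V)^{1/3}$. The *levels* of player $i$ are the numbers $a_{ij}=2^j\varepsilon_i$, $j\ge0$, that do not exceed $L_i$. Let $W=\sum_{i,j}a_{ij}$. If $W=0$, output $x^0$.
>
> Otherwise set $K=\lceil432W\Delta/(\eta\epsilon^2)\rceil$ and draw $R$ uniformly from $\{0,\dots,K-1\}$. For $k=0,\dots,R-1$:
>
> 1. Draw a triple $(i,j,l)$, with $l\ge1$, with probability $2^{-l}a_{ij}/W$.
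> 2. Set $x^{k+1}=\text{Probe}(x^k,i,2^{-l}\eta,a_{ij},j)$.
>
> Output $x^R$.

**Theorem 4.1 (Complexity of Algorithm 3).** *Under Assumption B, $\mathbb E[r^\eta(x^R)^2]\le\epsilon^2$. The expected number of SZO queries is*

$$
\mathcal O\Big(\Big(\sum_{i=1}^N(n_iL_i^2)^{2/3}\Big)^{3/2}\frac{\Delta}{\eta\epsilon^3}\Big),
$$

*with a universal constant. If all $L_i\le L$, this is $\mathcal O(N^{3/2}nL^2\Delta\eta^{-1}\epsilon^{-3})$.*

*Proof.* The choice of $\varepsilon_i$ gives $\sum_i\varepsilon_i^2=\epsilon^2/400$ and $\sum_iV_i/\varepsilon_i=20\mathcal V/\epsilon$. We always have $r_i^\eta\le L_i$, which settles the case $W=0$.

For the analysis, let the iteration run for all $K$ steps. Let $b_{ijl}$ be any available slopes at $x^k$. Average Lemma 4.1 over the triples, using $\sum_{l\ge1}4^{-l}=1/3$ and $\sum_{j\ge0}4^j16^{-j-1}=1/12$. This gives

$$
W\,\mathbb E[P(x^k)-P(x^{k+1})\mid x^k]\ge\frac{3\eta}4\sum_{i,j,l}4^{-l}a_{ij}(b_{ijl}-9a_{ij})_+-\frac\eta{36}\sum_i\varepsilon_i^2. \tag{6}
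$$

Keep only the terms with $l=1$, and take $b_{ij1}=r_i\triangleq r_i^\eta(x^k)$ by Lemma 4.2. If $r_i\ge\frac{27}2\varepsilon_i$, then player $i$ has a level $a\in(r_i/27,\,2r_i/27]$. At that level, $a(r_i-9a)\ge2r_i^2/81$. So, for every player,

$$
\sum_ja_{ij}(r_i-9a_{ij})_+\ge\tfrac2{81}(r_i^2-183\varepsilon_i^2).
$$

The right side of (6) is therefore at least

$$
\frac\eta{216}\Big(r^\eta(x^k)^2-189\sum_i\varepsilon_i^2\Big)\ge\frac\eta{216}\Big(r^\eta(x^k)^2-\frac{\epsilon^2}2\Big).
$$

Telescoping gives $\mathbb E[r^\eta(x^R)^2]\le\epsilon^2/2+216W\Delta/(\eta K)\le\epsilon^2$.

The expected cost of one step is at most

$$
\frac1W\sum_{i,j}\frac{(128j+34)V_i}{2^j\varepsilon_i}\le\frac{324}W\cdot\frac{20\mathcal V}\epsilon.
$$

There are at most $K-1\le432W\Delta/(\eta\epsilon^2)$ steps, which gives the stated count. ∎

**Remark 4.1.** The proofs in this section use the samples only through an unbiased estimator of $\nabla\phi^\rho$ with second moment at most $V_i$, where $V_i\ge L_i^2$. They therefore also apply when some terms of $f_i$ are accessed through stochastic gradients, as in [21].

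### 4.2 Convergence to Exact CNE

In [21, Theorem 4.3], the squared CNE residual is bounded by $\mathcal O(\eta^2+\epsilon^2)$ when the maps $\partial^Ch_i$ are Lipschitz. This condition fails at a kink of a piecewise-linear cost. The radii with $l\ge2$ in Algorithm 3 give an asymptotic guarantee that needs no such condition and has no error floor in $\eta$.

**Theorem 4.2 (Exact CNE in the limit).** *Let Assumption B hold with $\eta$ fixed. Let $\hat x^t$ be the output of Algorithm 3 with tolerance $\epsilon_t$, where $\sum_t\epsilon_t^2<\infty$. Almost surely, every cluster point of $(\hat x^t)$ is a CNE of (G).*

*Proof.* Let $\bar x\in X$ fail the CNE condition for player $i$, and put $\bar\phi=f_i(\cdot,\bar x_{-i})$. We construct a neighborhood of $\bar x$ that the output rarely visits.

No $g\in\partial^C\bar\phi(\bar x_i)$ has $-g\in\mathcal N_{X_i}(\bar x_i)$. By the minimax theorem, there are $p\in X_i$ with $\|p-\bar x_i\|\le1/2$ and $b\in(0,L_i]$ such that $\langle g,p-\bar x_i\rangle\le-4b$ for all these $g$. By upper semicontinuity of $\partial^C\bar\phi$, there is $s=2^{-l}\eta\le1$, with $l\ge1$, such that

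$$
\langle g,p-\bar x_i\rangle\le-3b\qquad\text{for all }g\in\partial^C_{3s}\bar\phi(\bar x_i).
$$

Set $\rho_0=sb/(36L_i)$. By continuity of $f_i$, the point $\bar x$ has a relatively open neighborhood $U\subseteq X$ such that every $x\in U$ satisfies

$$
\|x_i-\bar x_i\|\le\min\{s,\tfrac12,b/L_i\},\qquad\sup_{\bar x_i+3s\mathbb B}|f_i(\cdot,x_{-i})-\bar\phi|\le b\rho_0/n_i.
$$

Suppose $\epsilon\le b$. Then $\varepsilon_i\le b/20$, so player $i$ has a level $a\in(b/36,b/18]$. The probe with this level and radius $s$ has $\rho\in[\rho_0,s]$. For $x\in U$ and $y\in x_i+D$, Lemma 2.1(ii) gives

$$
\nabla\bar\phi^\rho(y)\in\partial^C_{3s}\bar\phi(\bar x_i),\qquad\|\nabla\phi^\rho(y)-\nabla\bar\phi^\rho(y)\|\le b.
$$

Since $\|p-x_i\|\le1$ and $L_i\|x_i-\bar x_i\|\le b$, it follows that $\langle\nabla\phi^\rho(y),p-x_i\rangle\le-b$. Thus $d^*=s(p-x_i)\in D$ shows that the slope $b$ is available throughout $U$.

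The corresponding term in (6) is at least $\eta4^{-l}b^2/96$. Telescoping (6) gives

$$
\frac{\eta4^{-l}b^2}{96}\,\mathbb P(x^R\in U)\le\frac{W\Delta}K+\frac{\eta\epsilon^2}{14400}\le\frac{\eta\epsilon^2}{400}.
$$

Hence $\mathbb P(x^R\in U)\le4^l\epsilon^2/b^2$, where $U$, $l$ and $b$ do not depend on $\epsilon$. By the Borel–Cantelli lemma, $(\hat x^t)$ almost surely visits $U$ only finitely often. Countably many such neighborhoods cover all points of $X$ that are not CNE, and the claim follows. ∎

## 5 Lower Bounds

An algorithm may now be any randomized procedure that makes adaptive SZO queries, at arbitrary pairs of profiles, and outputs some $\hat x\in X$. Take $n_i=n$ and $L_i=L$ for all players, and put

$$
\tau=\frac\Delta{\sqrt N\eta\epsilon},\qquad M_*=\frac{N^{3/2}nL^2\Delta}{\eta\epsilon^3}.
$$

**Theorem 5.1 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Suppose $\epsilon\le cL$ and $C\le\tau\le NL^2/\epsilon^2$. Consider either of the following classes of games on compact boxes satisfying Assumption B:*

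*(i) identical-interest games, provided $Nn\ge C\tau\log M_*$;*

*(ii) games with private costs $f_i=h_i(x_i)$, provided $n\ge C\tau\log M_*$.*

*Any algorithm that guarantees $\mathbb E[r^\eta(\hat x)]\le\epsilon$ on the class makes at least $cM_*$ expected queries on some member. In case (ii), the same holds for the criterion $\mathbb E\|G^\eta_\gamma(\hat x)\|\le\epsilon$, for any $0<\gamma\le\eta/L$.*

Part (i) constrains only the total dimension, so it covers scalar players. Part (ii) lies within the model of [21], and its range of $\gamma$ includes the stepsize of RS-RSG.

### 5.1 The Hard Game

The game has $T$ stages. At stage $t$, the players must estimate a noisy direction $u_t$ in a shared workspace. Only then do they see the direction $v_t$ that opens the next stage. Hidden chains go back to [4], and the split into a chain and a workspace is used in [20]. The construction below differs in that it lives on a box and keeps every sample Lipschitz in every player's block.

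Fix an integer $T\ge1$ and a noise level $\sigma$. Let $d_1=\lfloor Nn/(2T)\rfloor$ and $d=d_1T$. For a sufficiently large universal constant $K_0$, assume

$$
\sigma^2\ge K_0\max\{N,T\},\qquad d_1\ge1,\qquad d_1\ge K_0\log(Td\sigma^2). \tag{7}
$$

Then $Nn/4\le d\le Nn/2$. A profile consists of *segments* $p=(p^0,p^1,\dots,p^T)\in\mathbb R^d\times(\mathbb R^{d_1})^T$, and the feasible set is

$$
Y=[-d^{-1/2},d^{-1/2}]^d\times\big([-d_1^{-1/2},d_1^{-1/2}]^{d_1}\big)^T.
$$

Deal these $2d$ coordinates to the players, at most $n$ each. Pad each block to dimension $n$ with coordinates in $[0,1]$ on which nothing depends. This writes $Y$ as $\prod_iY_i$.

Draw independently $u_t\sim\mathrm N(0,I_d/d)$ and $v_t$ uniform on $\{\pm d_1^{-1/2}\}^{d_1}$, for $t\in[T]$. Let $\psi(s)=\min\{1,5(s-0.1)_+\}$ and define

$$
z_t=\langle u_t,p^0\rangle,\quad w_t=\langle v_t,p^t\rangle,\quad a_t=\psi(w_t-0.3),\quad\pi_t=a_1\cdots a_{t-1}(1-a_t).
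$$

With $B_t=z_t+\psi(z_t)(2+w_t)$, the common cost is

$$
\Phi(p)=-\sum_{t=1}^T\pi_tB_t-81\sum_{t=1}^T(w_t-0.1)_+.
$$

Let $\zeta$ have density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$. Its Fisher information $J$ is a finite universal constant. A sample is $\xi=(\xi_1,\dots,\xi_T)\in(\mathbb R^d)^T$, with independent entries distributed as $\zeta/\sqrt d$. Set

$$
\tilde\Phi(p,\xi)=\Phi(p)-\sum_{t=1}^T\pi_t\operatorname{clip}(\sigma\langle\xi_t,p^0\rangle),
$$

where clip is the projection onto $[-\sigma/\sqrt T,\sigma/\sqrt T]$. By symmetry, $\mathbb E\tilde\Phi=\Phi$.

Let $\eta_0=1/(40\sqrt N)$. We use these formulas on $\prod_i(Y_i+2\eta_0\mathbb B)$ and extend them to all profiles by projecting each block onto $Y_i+2\eta_0\mathbb B$. An algorithm can perform this projection itself. We may therefore assume that every segment of every query has norm at most $2$.

Let $\mathcal G$ be the event that, for every $t$:

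- $\|u_t\|\le2$ and $\|u_t\|_1\ge0.7\sqrt d$;
- the coordinates of $u_t$ held by any one player have norm at most $\sigma\sqrt{n/d}$.

Gaussian concentration controls the first two conditions. For the last, Jensen's inequality gives $\mathbb E\exp(\chi_k^2/(4k))\le\sqrt2$ for every $k\ge1$. Together with (7), these give

$$
\mathbb P(\mathcal G^c)\le2Te^{-d/250}+2NTe^{-\sigma^2/4}\le0.1. \tag{8}
$$

**Lemma 5.1.** *On $\mathcal G$, the following hold.*

*(i) Every $\tilde\Phi(\cdot,\xi)$ is $400\sigma/\sqrt N$-Lipschitz in each player's block.*

*(ii) $\Phi(0)-\min_Y\Phi\le81T$.*

*(iii) If $p\in Y$ and $w_T(p)<0.7$, then $r^{\eta_0}(p)\ge0.1$.*

*Proof.* When all segments have norm at most $2$, we have $|w_t|\le2$ and $|B_t|\le8$. The weights satisfy $\pi_t\ge0$, $\sum_t\pi_t\le1$ and $\sum_t|\partial\pi_t/\partial a_s|\le2$.

(i) Let one player move by $\delta$. Each $z_t$ and each $\sigma\langle\xi_t,p^0\rangle$ changes by at most $\sigma\sqrt{n/d}\,\|\delta\|$. Since $B_t$ is $21$-Lipschitz in $z_t$, the change in $p^0$ alters $\tilde\Phi$ by at most $22\sigma\sqrt{n/d}\,\|\delta\|$.

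As a function of a single $w_t$, the sample $\tilde\Phi$ has Lipschitz constant at most

$$
10(8+\sigma/\sqrt T)+1+81\le172\sigma/\sqrt T.
$$

The absolute changes of the $w_t$ sum to at most $\|\delta\|_1/\sqrt{d_1}\le\sqrt{n/d_1}\,\|\delta\|$. The total change is thus at most $194\sigma\sqrt{n/d}\,\|\delta\|$, and $n/d\le4/N$.

(ii) We have $\Phi(0)=0$, and $\Phi\ge-8-72.9T\ge-81T$ on $Y$.

(iii) Let $e=g+\nu$ be any vector whose blocks are admissible in Definition 2.1. Then $\nu\in\mathcal N_Y(\bar p)$ for some $\bar p\in Y$ with $\|\bar p-p\|\le1/40$. All profiles involved lie in the open ball $\mathcal B$ of radius $1/20$ around $p$. On $\mathcal B$, each $z_t$ and $w_t$ differs from its value at $p$ by less than $0.1$.

Let $t$ be the first index with $w_t(p)<0.7$. Then $a_1=\dots=a_{t-1}=1$ on $\mathcal B$. There are three cases.

- **$w_t(p)\ge0.3$.** Then $w_t>0.1$ on $\mathcal B$. The weights contribute at most $5\cdot2\cdot8=80$ to the slope of $\Phi$ in $w_t$, and $B_t$ is nondecreasing in $w_t$. This slope is therefore at most $80-81=-1$.
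- **$w_t(p)<0.3$ and $z_t(p)\ge0.4$.** Then $\pi_t=1$ and $\psi(z_t)=1$ on $\mathcal B$. Again the slope in $w_t$ is at most $-1$.
- **$w_t(p)<0.3$ and $z_t(p)<0.4$.** Then $\pi_t=1$ on $\mathcal B$. The function $\Phi$ depends on $p^0$ only through $z_t$, with slope at most $-1$.

In the first two cases, every coordinate $j$ of segment $t$ satisfies $g^t_j\operatorname{sign}(v_{t,j})\le-|v_{t,j}|$. Indeed, this holds for partial gradients wherever they exist, and it is preserved by limits and convex combinations. Take $y=v_t-\bar p^t$. It is a feasible displacement of norm at most $2$, and $y_jv_{t,j}\ge0$ for all $j$. Hence

$$
\langle e^t,y\rangle\le\langle g^t,y\rangle\le-\langle v_t,y\rangle=-(1-w_t(\bar p))\le-0.2.
$$

In the third case, the same argument with $y=\operatorname{sign}(u_t)/\sqrt d-\bar p^0$ gives

$$
\langle e^0,y\rangle\le-\big(\|u_t\|_1/\sqrt d-z_t(\bar p)\big)\le-0.2.
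$$

In every case $\|e\|\ge0.1$. ∎

### 5.2 Query Complexity of the Hard Game

Set $Q=\lfloor d\sigma^2/(64000J)\rfloor$. The next lemma bounds mutual information by Fisher information, using the argument of Aras et al. [1].

**Lemma 5.2.** *Let $u\sim\mathrm N(0,I_d/d)$. A procedure runs for $Q$ adaptive rounds. In each round it chooses a $2\times d$ matrix $A$ with orthonormal rows and observes $A(u+\sigma\xi')$, where $\xi'$ is a fresh copy of $\xi_1$. It then lists $2Q+2$ vectors of norm at most $2$. Under (7), the probability that some listed $y$ satisfies $\langle u,y\rangle>0.1$ is at most $1/20$.*

*Proof.* Fix the internal randomness. After scaling, the observations are $O_k=A_k(\theta+\omega_k)$, where $\theta=\sqrt d\,u$ is standard Gaussian. The noise $\omega_k$ has a smooth, compactly supported density $\varphi$ with Fisher information matrix $J\sigma^{-2}I_d$.

Let $\varphi_A$ be the density of $A\omega_k$. Its gradient is the integral of $A\nabla\varphi$ over the fibers of $A$. The Cauchy–Schwarz inequality gives

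$$
\int\frac{\|\nabla\varphi_A\|^2}{\varphi_A}\le\int\frac{\|A\nabla\varphi\|^2}\varphi=\frac{2J}{\sigma^2},
$$

with the convention $0/0=0$.

The transcript has likelihood $\ell(o\mid\theta)=\prod_k\varphi_{A_k}(o_k-A_k\theta)$, where $A_k$ depends only on $o_1,\dots,o_{k-1}$. Its score is a sum of martingale differences, so

$$
\int\frac{\|\nabla_\theta\ell\|^2}{\ell}\,do\le\frac{2QJ}{\sigma^2}.
$$

The Gaussian logarithmic Sobolev inequality [10] states that, for smooth bounded $F\ge0$ and a standard Gaussian argument,

$$
\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F]\le\tfrac12\mathbb E\big[\|\nabla F\|^2/F\big].
$$

Apply it to $F=\ell(o\mid\cdot)$ and integrate over $o$. The left side integrates to the mutual information, so $I(\theta;O)\le QJ/\sigma^2\le d/64000$.

If the list were independent of $u$, its success probability would be at most $(2Q+2)e^{-d/800}\le e^{-d/1600}$, by (7). Data processing for relative entropy then bounds the true success probability by

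$$
\frac{I(\theta;O)+\log2}{d/1600}\le\frac1{20}.\qquad∎
$$

**Lemma 5.3.** *Under (7), any algorithm making at most $M\le TQ/2$ queries to $\tilde\Phi$ outputs a point with $w_T\le0.1$ with probability at least $0.8$. The probability includes the draw of $(u_t,v_t)_t$.*

*Proof.* We couple the true oracle to an idealized one with a stage counter $t$, initially $1$. On receiving a query, the idealized oracle increases $t$ for as long as $t\le T$ and one of the two points has $z_t>0.1$. It halts if $t$ reaches $T+1$. Otherwise it answers, at each of the two points, with

$$
-\sum_{s<t}\Big(\pi_s\big[B_s+\operatorname{clip}(\sigma\langle\xi_s,p^0\rangle)\big]+81(w_s-0.1)_+\Big)-a_1\cdots a_{t-1}\langle u_t+\sigma\xi_t,p^0\rangle. \tag{9}
$$

This equals the true answer if, at both points, $w_s\le0.1$ for all $s\ge t$ and $|\langle\xi_t,p^0\rangle|\le T^{-1/2}$.

*The two runs rarely differ.* While its counter is at most $s$, the idealized run does not use $v_s$. By Hoeffding's inequality, any given point produced during this period has $w_s>0.1$ with probability at most $e^{-d_1/800}$. This also applies, with $s=T$, to the output of a run that has not halted. Since $\xi_t$ is fresh, the condition on it fails at a given point with probability at most $2e^{-d_1/8}$. By (7), all these events together have probability at most

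$$
(M+1)(2T+4)e^{-d_1/800}\le0.1.
$$

*The idealized run rarely halts.* Call a stage *short* if it is entered and then left after at most $Q$ answered queries. When stage $t$ is entered, $u_t$ is independent of the history, including the pending query. The answers (9) depend on $u_t$ only through $A(u_t+\sigma\xi_t)$, where the row space of $A$ contains the two vectors $p^0$.

Now continue to answer by (9) for $Q$ rounds, and list the vectors $p^0$ of the first $Q+1$ queries of the stage. If the stage is short, some listed vector has $\langle u_t,p^0\rangle>0.1$. By Lemma 5.2, each stage is short with probability at most $1/20$. Halting within $TQ/2$ queries requires at least $T/2$ short stages. By Markov's inequality, this has probability at most $0.1$.

Outside these two exceptional events, the runs coincide and the output has $w_T\le0.1$. ∎

*Proof of Theorem 5.1.* (i) Put $\lambda=40\sqrt N\eta$, $X=\lambda Y$, $x^0=0$, and

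$$
\tilde f_i(x,\xi)=50\epsilon\lambda\,\tilde\Phi(x/\lambda,\xi),\qquad\sigma=\frac{L\sqrt N}{20000\,\epsilon},\qquad T=\lfloor c_1\tau\rfloor.
$$

Choose the universal constant $c_1$ so small that $81T\cdot50\epsilon\lambda\le\Delta$ and $\sigma^2\ge K_0T$. The latter is possible because $\tau\le NL^2/\epsilon^2$. We have $Td\sigma^2\le M_*$. For small $c$ and large $C$, the hypotheses therefore give $T\ge1$ and the remaining conditions in (7). They also give $TQ/2\ge M_0\triangleq c_2M_*$ for a universal $c_2>0$.

Draw the game conditionally on $\mathcal G$. By Lemma 5.1(i)–(ii), it satisfies Assumption B. Its residual is $r^\eta(x)=50\epsilon\,r^{\eta_0}(x/\lambda)$, where the right side refers to $\Phi$. By (8) and Lemmas 5.1(iii) and 5.3, every algorithm with at most $M_0$ queries has $r^\eta(\hat x)\ge5\epsilon$ with probability at least $1/2$.

Let a general algorithm make a random number $M$ of queries. Truncating it at $M_0$ queries and using Markov's inequality gives

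$$
\mathbb E[r^\eta(\hat x)]\ge5\epsilon\Big(\frac12-\frac{\mathbb EM}{M_0}\Big). \tag{10}
$$

The right side exceeds $\epsilon$ if $\mathbb EM\le M_0/4$. This proves (i).

(ii) Give each player an independent copy of the one-player hard instance with gap $\Delta/N$ and tolerance $\epsilon/\sqrt N$. These parameters leave $\tau$ unchanged and replace $M_*$ by $M_*/N$, so the hypotheses of (i) hold for each copy. Let $M_i$ be the number of queries made to player $i$. Simulating the other copies internally turns the algorithm into a one-player algorithm, so (10) gives

$$
\mathbb E[r_i^\eta(\hat x)]\ge\frac{5\epsilon}{\sqrt N}\Big(\frac12-\frac{N\,\mathbb EM_i}{M_0}\Big).
$$

Since $r^\eta\ge N^{-1/2}\sum_ir_i^\eta$, summing over $i$ yields (10) again.

Finally, let $\gamma\le\eta/L$ and $y_i=\Pi_{X_i}[x_i-\gamma\nabla h_i^\eta(x_i)]$. Then $\|y_i-x_i\|\le\eta$, and the $i$th block of $G^\eta_\gamma(x)$ lies in $\nabla h_i^\eta(x_i)+\mathcal N_{X_i}(y_i)$. Lemma 2.1(ii) gives $r^\eta(x)\le\|G^\eta_\gamma(x)\|$, so the bound transfers to the smoothed residual. ∎

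## 6 Conclusions

We improved the sample and iteration bounds of RS-RSG and removed the requirement that nonsmooth terms be private. For the unilateral residual, the sample complexity of Lipschitz potential games is $\Theta(N^{3/2}nL^2\Delta\eta^{-1}\epsilon^{-3})$ in the range of Theorem 5.1. The optimal scheme is asynchronous and yields exact CNE in the limit.

Three points are not settled here. For the smoothed residual, our leading upper bound exceeds our lower bound by a factor $\sqrt{\kappa n}$. The lower bound allows two evaluations per sample, whereas the one-player bounds of [20, 23] allow arbitrary reuse. Finally, the residual $r^\eta$ enlarges the normal cone, and we do not know whether the rate of Theorem 4.1 holds under arbitrary coupling with the exact cone $\mathcal N_{X_i}(x_i)$.
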